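# Two-by-Two Determinants Suffice: A Short Proof that SympFNO Is Symplectic

Claude

*Autonomous unpublished manuscript*

## Abstract

The Symplectic Fourier Neural Operator (SympFNO) of Doan et al. (2026) is built from three kinds of layers. Its main guarantee is that every composition of these layers is exactly symplectic. We prove this by one argument that covers all three kinds. The symplectic form is a sum of $2\times2$ determinants, both over grid points and over frequencies, and the derivative of each layer preserves every term of one of the two sums. The proof needs no real Fourier basis, self-adjointness criterion, block-matrix product or Hamiltonian flow. It applies in every spatial dimension and to nonlinearities that are merely differentiable. We also give a self-contained proof of the accompanying energy bound, with explicit constants.

## 1 Introduction

The flow of a Hamiltonian system preserves a symplectic form. A learned time-stepping map is usually applied many times in succession, so it is desirable that it preserve the same form for all values of its parameters.

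SympFNO (Doan et al., 2026) has this property. It combines linear shears of Fourier coefficients, nonlinear shears of grid values, and rotations whose angle depends on the local amplitude.

The original proof treats these components by different methods. Fourier shears are rewritten in a sine and cosine basis and converted into symmetric matrices. Nonlinear shears are checked by multiplying block Jacobians. Rotations are identified with the flow of an auxiliary Hamiltonian system, after which Poincaré's theorem on Hamiltonian flows is invoked. All three components, however, act on one pair of numbers at a time, and this common feature is enough for a proof.

### 1.1 Our Contributions

We take the main theorem of Doan et al. (2026) to be the exact symplecticity of the architecture, which they state in four parts as their Theorems 1–4. Our Theorem 1 contains all four. Its proof uses Parseval's identity, $2\times2$ determinants and the chain rule, and has no auxiliary lemma.

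We also reprove the principal dynamical consequence, their Theorem 5 on modified Hamiltonians and energy drift (our Theorem 2). The original argument quotes two results: the principal logarithm of a symplectic matrix is Hamiltonian, and the logarithm is locally Lipschitz. We obtain what is needed from each by integrating a one-line matrix identity. This also gives explicit values for the admissible error and the drift constant.

### 1.2 Related Works

**Symplectic networks and operators** are commonly assembled from shears, as in SympNets (Jin et al., 2020). Apart from Doan et al. (2026), the closest proofs are those of Makara et al. (2026, Propositions 4.3 and 4.5, Theorem 4.7) and Zhang et al. (2026, Proposition 3). They rest on the criterion that $(q,p)\mapsto(q,p+G(q))$ is symplectic when $DG$ is self-adjoint. For Fourier multipliers, self-adjointness follows from Parseval's identity; see, for example, Sulskis and Ravi (2026, Appendix A.4). This criterion does not apply to amplitude-dependent rotations, which move both variables at once.

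**Area-preserving maps** supply the idea that we use. It is classical that the symplectic form is a sum of oriented areas, and that a planar map is symplectic exactly when its Jacobian determinant is one (Hairer et al., 2006, Section VI.2). The amplitude-dependent rotation is the integrable twist map (Moser, 1962), whose preservation of area is well known.

**Matrix logarithms** have an integral representation going back to Richter (1949); see Higham (2008, Theorem 11.1). Hamiltonian logarithms and their structure-preserving approximations are studied by Dieci (1996) and Arslan (2021). Identity (9) below is the finite-difference form of the known integral formula for the Fréchet derivative of the logarithm (Dieci et al., 1996; Al-Mohy et al., 2013).

The shortest proof of Theorem 1 that we can assemble from these works has three parts: self-adjointness of the multipliers, the block criterion for shears, and a planar area argument for the rotation. We observe that the area argument, written with one complex conjugate, applies to Fourier coefficients as well as to grid values. The other two parts can then be dropped. The ingredients are classical, and our contribution is this reduction.

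## 2 Preliminaries

Let $\Gamma=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_d}$ be a periodic grid with $N$ points. A state $z=(q,p)\in\mathbb R^{2N}$ assigns a pair $z_x=(q_x,p_x)^\top\in\mathbb R^2$ to each $x\in\Gamma$. Its unitary discrete Fourier transform assigns a pair

$$\hat z_k=N^{-1/2}\sum_{x\in\Gamma}e^{-2\pi i\sum_j k_jx_j/n_j}\,z_x\in\mathbb C^2$$

to each $k\in\Gamma$. A family $(\hat z_k)$ comes from a real state exactly when $\hat z_{-k}=\overline{\hat z_k}$ for all $k$.

For $u=(q,p)$ and $v=(q',p')$, the symplectic form is

$$\omega(u,v)=u^\top Jv=q\cdot p'-p\cdot q',\qquad J=\begin{pmatrix}0&I_N\\-I_N&0\end{pmatrix}.\tag{1}$$

**Definition 1** (Symplectic map). A differentiable map $\Phi:\mathbb R^{2N}\to\mathbb R^{2N}$ is *symplectic* if $D\Phi(z)$ preserves $\omega$ at every $z$. Equivalently, $D\Phi(z)^\top J\,D\Phi(z)=J$.

We use the Euclidean norm for vectors and the induced norm for matrices.

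## 3 Methodology

We recall the layers of Doan et al. (2026), writing each as an operation on pairs.

### 3.1 Fourier Shear

**Definition 2** (Fourier Shear layer). For $j=1,2,3$, take real weights $w_j^{(k)}=w_j^{(-k)}$, equal to zero at frequencies that are not retained. The layer is

$$\hat z_k\mapsto\begin{pmatrix}1&0\\w_3^{(k)}&1\end{pmatrix}\begin{pmatrix}1&w_2^{(k)}\\0&1\end{pmatrix}\begin{pmatrix}1&0\\w_1^{(k)}&1\end{pmatrix}\hat z_k.\tag{2}$$

**Remark 1** (Real outputs). Equality of the weights at $k$ and $-k$ is the original convention that the sine and cosine of a frequency share their weights. It ensures that (2) preserves the relation $\hat z_{-k}=\overline{\hat z_k}$. The layer is therefore a real-linear map of $\mathbb R^{2N}$.

### 3.2 Nonlinear Shear

**Definition 3** (Nonlinear Shear layer). For differentiable $g,h:\mathbb R\to\mathbb R$, the layer is $U_h\circ L_g$, where

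$$L_g:(q_x,p_x)\mapsto(q_x,\,p_x+g(q_x)),\qquad U_h:(q_x,p_x)\mapsto(q_x+h(p_x),\,p_x).$$

### 3.3 Physical Rotation

**Definition 4** (Physical Rotation layer). For differentiable $f:[0,\infty)\to\mathbb R$, the layer is

$$z_x\mapsto R_{f(\|z_x\|^2)}\,z_x,\qquad R_\alpha=\begin{pmatrix}\cos\alpha&-\sin\alpha\\\sin\alpha&\cos\alpha\end{pmatrix}.$$

The derivative $f'(0)$ is one-sided. Extending $f$ to negative arguments by its tangent line lets us use the ordinary chain rule at $z_x=0$.

## 4 Theoretical Framework

### 4.1 Symplecticity

The first theorem collects Theorems 1–4 of Doan et al. (2026).

**Theorem 1** (Exact symplecticity of SympFNO). *For all weights and all differentiable $g,h,f$, the layers in Definitions 2–4 are symplectic on $\mathbb R^{2N}$. Compositions of symplectic maps are symplectic, so every SympFNO is symplectic. Compositions of Fourier Shear layers are moreover real-linear, and hence real-analytic.*

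See Appendix A.1 for the proof. The case $N=1$ includes the original statement about a single rotation of $\mathbb R^2$.

**Remark 2** (Regularity). The standard form of Poincaré's theorem assumes a $C^2$ Hamiltonian (Hairer et al., 2006, Theorem VI.2.4). The auxiliary Hamiltonian of the original proof is $-\frac12F(q^2+p^2)$ with $F'=f$. It can fail to be $C^2$ for differentiable $f$, as it does for $f(s)=(s-1)^2\sin\frac1{s-1}$ with $f(1)=0$. Our proof never uses continuity of $f'$. It also avoids polar coordinates, so the origin is not a separate case.

### 4.2 Energy Drift

If a matrix $A$ has no eigenvalue in $(-\infty,0]$, its *principal logarithm* $\log A$ is the unique solution of $e^X=A$ with spectrum in the strip $\Sigma=\{\lambda:|\operatorname{Im}\lambda|<\pi\}$. It is given by

$$\log A=\int_0^1(A-I)\big(I+t(A-I)\big)^{-1}\,dt.\tag{3}$$

For completeness, Appendix A.3 verifies this standard description. The next result is Theorem 5 of Doan et al. (2026) with its constants made explicit.

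**Theorem 2** (Modified Hamiltonian and explicit drift bound). *Let $H(z)=\frac12z^\top Kz$ with $K$ real and symmetric. Let $\Delta t>0$, suppose that $\Delta t\,JK$ has spectrum in $\Sigma$, and put $A_\star=e^{\Delta t\,JK}$. Then*

$$m=\max_{0\le t\le1}\big\|\big(I+t(A_\star-I)\big)^{-1}\big\|$$

*is finite. Set $C=2m^2/\Delta t$. Let $A$ be a composition of Fourier Shear layers, or any other real symplectic matrix, with $\|A-A_\star\|\le\epsilon\le1/(2m)$.*

*(a) The principal logarithm $X=\log A$ exists, is real, and satisfies $X^\top J+JX=0$. The matrix $\tilde K=-JX/\Delta t$ is symmetric, and*

$$A=e^{\Delta t\,J\tilde K},\qquad\|\tilde K-K\|\le C\epsilon.$$

*Thus $A$ is the time-$\Delta t$ flow of $\tilde H(z)=\frac12z^\top\tilde Kz$.*

*(b) If the orbit $z_n=A^nz_0$ satisfies $\|z_n\|\le R$ for all $n\ge0$, then $|H(z_n)-H(z_0)|\le R^2C\epsilon$ for all $n\ge0$.*

See Appendix A.2 for the proof.

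## 5 Discussion

Symplecticity of SympFNO is an elementary fact, and the gain here is one of economy: a single determinant rule replaces the separate arguments for the three layers. The same rule covers every differentiable pointwise map with Jacobian determinant one, even if the map varies between grid points. It also covers every Fourier multiplier with real $2\times2$ symbols $M_k=M_{-k}$ of determinant one.

The argument depends on each layer acting separately on pairs. For general coupled gradient shears, such as those of Zhang et al. (2026), the self-adjointness criterion remains the appropriate tool. We have not revisited Theorems 6–10 of Doan et al. (2026), which concern expressivity, generalization and mass, or their experiments.

## References

Al-Mohy, A. H., Higham, N. J., and Relton, S. D. (2013). Computing the Fréchet derivative of the matrix logarithm and estimating the condition number. *SIAM Journal on Scientific Computing*, 35(4):C394–C410.

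Arslan, B. (2021). Structure preserving algorithm for the logarithm of symplectic matrices. *Mathematical Sciences and Applications E-Notes*, 9(3):133–141.

Dieci, L. (1996). Considerations on computing real logarithms of matrices, Hamiltonian logarithms, and skew-symmetric logarithms. *Linear Algebra and its Applications*, 244:35–54.

Dieci, L., Morini, B., and Papini, A. (1996). Computational techniques for real logarithms of matrices. *SIAM Journal on Matrix Analysis and Applications*, 17:570–593.

Doan, L., Nguyen, H., Nguyen, K., Mai, H., Vu, N., Bui, H., Duong, N., Ho, P., Dang, L., and Do, T. (2026). SympFNO: Structure-preserving Fourier neural operators for physical surrogate modeling. In *40th Conference on Neural Information Processing Systems*.

Hairer, E., Lubich, C., and Wanner, G. (2006). *Geometric Numerical Integration*. Springer, second edition.

Higham, N. J. (2008). *Functions of Matrices: Theory and Computation*. SIAM.

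Jin, P., Zhang, Z., Zhu, A., Tang, Y., and Karniadakis, G. E. (2020). SympNets: Intrinsic structure-preserving symplectic networks for identifying Hamiltonian systems. *Neural Networks*, 132:166–179.

Makara, Y., Tanaka, Y., Matsubara, T., and Yaguchi, T. (2026). Symplectic neural operators for learning infinite dimensional Hamiltonian systems. *arXiv:2605.15881*.

Moser, J. (1962). On invariant curves of area-preserving mappings of an annulus. *Nachrichten der Akademie der Wissenschaften in Göttingen, Math.-Phys. Klasse II*, pages 1–20.

Richter, H. (1949). Zum Logarithmus einer Matrix. *Archiv der Mathematik*, 2:360–363.

Sulskis, J. and Ravi, S. (2026). GENERIC-FNO: Embedding energy conservation and entropy production into Fourier neural operators. *arXiv:2606.08343*.

Zhang, W., Zeng, C., Zhu, J., Huang, D. Z., and Jin, P. (2026). SympNO: Intrinsic structure-preserving symplectic neural operator for Hamiltonian PDEs. *arXiv:2612.02462*.

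## A Full Proofs

### A.1 Proof of Theorem 1

*Step 1. The form as a sum of determinants.* For $a,b\in\mathbb C^2$, put $[a,b]=\det(\bar a,b)=\bar a_1b_2-\bar a_2b_1$. Parseval's identity, applied to the two dot products in (1), gives

$$\omega(u,v)=\sum_x[u_x,v_x]=\sum_k[\hat u_k,\hat v_k].\tag{4}$$

A real $2\times2$ matrix $M$ commutes with conjugation, so

$$[Ma,Mb]=\det\big(M(\bar a,b)\big)=(\det M)\,[a,b].\tag{5}$$

Hence a linear map of $\mathbb R^{2N}$ preserves $\omega$ if it multiplies each $u_x$, or else each $\hat u_k$, by a real matrix of determinant one. The matrix may depend on $x$ or $k$.

*Step 2. The determinants.* A Fourier Shear layer is linear, so it is its own derivative, and the matrices in (2) have determinant one. The derivatives at $z$ of $L_g$, $U_h$ and the Physical Rotation layer multiply $u_x$ by

$$\begin{pmatrix}1&0\\g'(q_x)&1\end{pmatrix},\qquad\begin{pmatrix}1&h'(p_x)\\0&1\end{pmatrix},\qquad R_\alpha\big(I+c\,z_x^\perp z_x^\top\big),\tag{6}$$

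respectively. Here $\alpha=f(\|z_x\|^2)$, $c=2f'(\|z_x\|^2)$ and $z_x^\perp=(-p_x,q_x)^\top$, and we used $\partial_\alpha R_\alpha z_x=R_\alpha z_x^\perp$. The first two determinants are one, and the third is $1+c\,z_x^\top z_x^\perp=1$. By Step 1, all these maps are symplectic.

*Step 3. Composition.* By the chain rule, the derivative of a composition of symplectic maps is a product of linear maps preserving $\omega$, so it preserves $\omega$. This covers $U_h\circ L_g$ and every SympFNO. Finally, a composition of Fourier Shear layers is real-linear by Remark 1, and therefore real-analytic. ∎

### A.2 Proof of Theorem 2

In either case $A^\top JA=J$, by Theorem 1 or by assumption. For $0\le t\le1$, write

$$E=A-I,\qquad E_\star=A_\star-I,\qquad B_t=I+tE,\qquad B_{\star,t}=I+tE_\star.$$

*Step 1. Existence.* The matrices $B_t$ are all invertible exactly when $A$ has no eigenvalue in $(-\infty,0]$, and likewise for $B_{\star,t}$ and $A_\star$. The eigenvalues of $A_\star$ have the form $e^\lambda$ with $\lambda\in\Sigma$, so they avoid this half-line. Thus $m<\infty$ by compactness, and $\log A_\star=\Delta t\,JK$ by the definition of the principal logarithm.

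For every vector $u$,

$$\|B_tu\|\ge\|B_{\star,t}u\|-\epsilon\|u\|\ge\frac{\|u\|}{2m}.$$

Hence $B_t$ is invertible and $\|B_t^{-1}\|\le2m$. By (3), the principal logarithm of $A$ is the real matrix

$$X=\int_0^1Y_t\,dt,\qquad Y_t=EB_t^{-1}=B_t^{-1}E.\tag{7}$$

Define $Y_{\star,t}$ in the same way from $A_\star$.

*Step 2. Two identities.* Expanding the products gives

$$B_t^\top\big(Y_t^\top J+JY_{1-t}\big)B_{1-t}=E^\top J+JE+E^\top JE=A^\top JA-J=0,\tag{8}$$

$$B_t\big(Y_t-Y_{\star,t}\big)B_{\star,t}=E(I+tE_\star)-(I+tE)E_\star=A-A_\star.\tag{9}$$

In each identity, multiply by the inverses of the outer factors and integrate over $[0,1]$. We obtain

$$X^\top J+JX=0,\qquad\|X-\Delta t\,JK\|\le2m^2\epsilon.$$

The first relation says that $\tilde K$ is symmetric. Since $X=\Delta t\,J\tilde K$ and $J$ is orthogonal, the second says that $\|\tilde K-K\|\le C\epsilon$. This proves (a).

*Step 3. Drift.* The matrix $X$ commutes with $A=e^X$, so $A^\top JXA=A^\top JAX=JX$. Thus $\tilde H(z_n)=\tilde H(z_0)$, and

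$$|H(z_n)-H(z_0)|=\tfrac12\big|z_n^\top(K-\tilde K)z_n-z_0^\top(K-\tilde K)z_0\big|\le R^2C\epsilon.$$

This proves (b). ∎

### A.3 Verification of the logarithm formula

Let $A$ have no eigenvalue in $(-\infty,0]$. Define $E$, $B_t$ and $Y_t$ as above, and put $L_s=\int_0^sY_t\,dt$. These matrices all commute, so

$$\frac{d}{ds}\big(e^{-L_s}B_s\big)=e^{-L_s}(E-Y_sB_s)=0.$$

Comparing $s=0$ with $s=1$ gives $e^{L_1}=A$. Triangularizing $A$ shows that the eigenvalues of $L_1$ are the integrals $\int_{[1,\lambda]}d\zeta/\zeta$, where $\lambda$ runs over the eigenvalues of $A$. Each segment $[1,\lambda]$ avoids $(-\infty,0]$, so these integrals are principal scalar logarithms and lie in $\Sigma$.

For uniqueness, suppose that $e^X=A$ and that $X$ has spectrum in $\Sigma$. Then $X$ commutes with $A$, and hence with $L_1$, so $D=X-L_1$ satisfies $e^D=I$. The eigenvalues of $D$ lie in $2\pi i\mathbb Z$. By simultaneous triangularization they are also differences of points of $\Sigma$, so they vanish. The second factor in

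$$0=e^D-I=D\,(I+D/2!+D^2/3!+\cdots)$$

is therefore invertible, and $D=0$. ∎
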